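# A short proof of the a priori bound for weakened fictitious play

Claude

*Autonomous unpublished manuscript*

**Abstract**

In weakened fictitious play for an $r\times s$ zero-sum game, the players may use at stage $n$ any strategies whose accumulated pay-off is within $a\delta(n)$ of the best. Here $a$ is the range of the pay-offs and $\delta(n)$ is non-decreasing. For $m=r+s-2\ge1$, van der Genugten proved an explicit error bound of order $(1+\delta(n))n^{-1/m}$, extending results of Robinson and Shapiro. We prove this bound, constants included, without submatrices and without induction on the size of the game. The proof selects one stage and sorts the strategies by how far behind they are at that stage. It also gives the better order $((1+\delta(n))/n)^{1/m}$, with a constant independent of $r$ and $s$. Van der Genugten's recursive theorem is no longer needed. We nevertheless include a short proof of it, with its hypotheses imposed at a fixed tolerance, and an example explaining why they have to be read in this way.

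*AMS subject classification.* 91A05, 91A26.

*Key words:* fictitious play, zero-sum games, approximate best replies, rate of convergence.

## 1 Introduction

Let $A=(a_{ij})$ be the $r\times s$ pay-off matrix of a zero-sum game, in which player I chooses a row and maximizes, and player II chooses a column and minimizes. In fictitious play the game is repeated, and each player answers the accumulated choices of the opponent with a best reply. We want to know, before the computation starts, how accurately $n$ stages determine the value $v(A)$.

The procedure is due to Brown [1951]. Robinson [1951] proved convergence by an induction that removes one row or column at a time, and Shapiro [1958] extracted the rate $O(n^{-1/(r+s-2)})$ from her argument. Van der Genugten [1998] allowed mixtures of approximately best replies and obtained an explicit bound, his theorem 2.5. He first casts the induction as a recursive criterion, his theorem 5.1, and then solves the recursion. We refer to his statements and formulas with the prefix G.

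All earlier proofs of such a general rate that we know follow Robinson's induction. Convergence alone can be reached in other ways: see Danskin [1981] for continuous games, and Benaïm, Hofbauer and Sorin [2005] and Leslie and Collins [2006] for differential inclusions. The last paper covers weakened play with vanishing errors in the average pay-offs. In the opposite direction, Daskalakis and Pan [2014] showed that the exponent must deteriorate with the size of the game. Abernethy, Lazarsfeld and Wibisono [2026], extending Wang [2025], showed that this remains so when there are no ties after the first stage.

This paper has two aims. Firstly, we give a direct proof of theorem G2.5. The theorem is stated in section 2, the argument is in section 3, and the constants are read off in section 4. From Robinson we keep two elementary observations: accumulated pay-offs move at bounded speed, and the pay-off of a pair of average strategies can be computed from the records of either player. The rest of the inductive proof consists of eligibility, restarted systems for submatrices, the division of time into blocks, and the recursion for the constants. All of this is replaced by the choice of one stage at which the gap minus a linear function of time is maximal. This device is familiar from the rising sun lemma of F. Riesz.

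Secondly, in section 5 we prove the recursive theorem G5.1 from the same lemma. Its hypotheses have to be imposed at a fixed tolerance, which is how its original proof uses them. Nothing else depends on that section. Section 6 contains some remarks.

## 2 Weakened fictitious play

Below, $U,\mu,q$ are column vectors and $V,\lambda,p$ are row vectors. The largest and smallest components of a vector are denoted by $\max$ and $\min$. We put
$$a=\max_{i,j}a_{ij}-\min_{i,j}a_{ij},\qquad m=r+s-2,$$
and assume $a>0$ and $m\ge1$.

**Definition 2.1** (van der Genugten). A *vector system* for $A$ with *accuracy sequence* $\gamma(n)\ge0$ has arbitrary initial vectors $U(0)\in\mathbb R^r$, $V(0)\in\mathbb R^s$, and satisfies for $n\ge1$
$$U(n)=U(n-1)+A\mu(n),\qquad V(n)=V(n-1)+\lambda(n)A. \tag{2.1}$$
Here $\lambda(n)$ and $\mu(n)$ are probability vectors such that
$$\begin{aligned}
\lambda_i(n)>0&\ \Longrightarrow\ U_i(n-1)\ge\max U(n-1)-a\gamma(n),\\
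\mu_j(n)>0&\ \Longrightarrow\ V_j(n-1)\le\min V(n-1)+a\gamma(n).
\end{aligned}\tag{2.2}$$
The *gap* of the system is $\Delta(n)=\max U(n)-\min V(n)$.

The gap controls the error of the method. Let $p(n)$ and $q(n)$ be the averages of $\lambda(k)$ and $\mu(k)$ over $k=1,\dots,n$. Then $v(A)$ lies between $\min p(n)A$ and $\max Aq(n)$, and summing (2.1) gives
$$\max Aq(n)-\min p(n)A\le\frac1n\{\Delta(n)+\max V(0)-\min U(0)\}. \tag{2.3}$$

**Theorem 2.2** Let a vector system satisfy $\gamma(n)\le\delta(n)$ for all $n$, where $\delta(n)$ is non-decreasing. Let $c_0\approx1.696$ be the real root of $c_0^3-c_0^2-2=0$.

a) For all $n\ge1$ and $c\ge c_0$,
$$\Delta(n)\le\Delta(0)+a\,n^{\frac{r+s-3}{r+s-2}}\Big\{c^{r+s}+\frac{2c}{c-1}\,\delta(n)\Big\}. \tag{2.4}$$

b) For all $n\ge1$,
$$\Delta(n)\le\Delta(0)+5a\,(1+\delta(n))^{1/m}\,n^{1-1/m}. \tag{2.5}$$

Part a) is theorem G2.5. Both parts are derived in section 4 from the inequality of the next section.

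## 3 The basic inequality

Dividing $A$, $U$ and $V$ by $a$, we assume from now on that $a=1$.

**Theorem 3.1** Let $n\ge1$ and suppose that $\gamma(k)\le\delta$ for $k=1,\dots,n$. Then for every real $L>0$,
$$\Delta(n)-\Delta(0)\le\frac{2n}{L}+2(1+\delta)(1+L+\dots+L^{m-1}). \tag{3.1}$$

The proof uses one lemma. Define the *lags* of row $i$ and column $j$ at time $t$ by
$$x_i(t)=\max U(t)-U_i(t),\qquad y_j(t)=V_j(t)-\min V(t).$$
The one-stage increments of all $U_i$ and $V_j$ lie in the interval $[\min a_{ij},\max a_{ij}]$ of length 1. Hence so do those of $\max U$ and $\min V$. Therefore
$$\text{the gap and each lag change by at most 1 per stage.} \tag{3.2}$$

**Lemma 3.2** Let $1\le\ell\le t$ be integers and suppose that $\gamma(k)\le\delta$ for $k\le t$. Then there are a row $i$ and a column $j$ with
$$x_i(t)\le\ell+\delta,\qquad y_j(t)\le\ell+\delta,\qquad \Delta(t)-\Delta(t-\ell)\le x_i(t)+y_j(t).$$

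**Proof.** Let $p$ and $q$ be the averages of $\lambda(k)$ and $\mu(k)$ over $t-\ell<k\le t$. By (2.1),
$$p\{U(t)-U(t-\ell)\}=\ell\,pAq=\{V(t)-V(t-\ell)\}q.$$
Hence
$$\Delta(t)-\sum_ip_ix_i(t)-\sum_jq_jy_j(t)=pU(t)-V(t)q=pU(t-\ell)-V(t-\ell)q\le\Delta(t-\ell).$$
In the supports of $p$ and $q$ take a row $i$ and a column $j$ with the largest lag at time $t$. This gives the third inequality. Each of these two strategies was used at some stage $k$ with $t-\ell<k\le t$. By (2.2) its lag at time $k-1$ was at most $\delta$, so by (3.2) its lag at time $t$ is at most $\ell+\delta$. ■

**Proof of theorem 3.1.** Choose $t\in\{0,\dots,n\}$ maximizing $\Delta(t)-2t/L$. Then
$$\Delta(n)\le\Delta(t)+2n/L \tag{3.3}$$
and
$$\Delta(t)-\Delta(t-\ell)\ge2\ell/L,\qquad \ell=1,\dots,t. \tag{3.4}$$
If $t=0$, then (3.3) proves the theorem. So let $t\ge1$.

List the distinct values of those lags at time $t$ that do not exceed $t+\delta$:
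$$0=d_0<d_1<\dots<d_K.$$
At least one row and one column have lag 0, so $K\le m$.

Fix $k<K$ and put $\ell=\lfloor Ld_k\rfloor+1$. We claim that $d_{k+1}\le\ell+\delta$. If $\ell>t$, this holds because $d_{k+1}\le t+\delta$. If $\ell\le t$, lemma 3.2 and (3.4) give two lags, each at most $\ell+\delta$, whose sum is at least $2\ell/L>2d_k$. One of them exceeds $d_k$, and the claim follows. Thus
$$d_{k+1}\le Ld_k+1+\delta,\qquad\text{and so}\qquad d_K\le(1+\delta)(1+L+\dots+L^{m-1}).$$

Finally, lemma 3.2 with $\ell=t$ gives $\Delta(t)-\Delta(0)\le2d_K$. Together with (3.3) this is (3.1). ■

## 4 The proof of theorem 2.2

Fix $n$ and write $\delta=\delta(n)$ and $D=\Delta(n)-\Delta(0)$. By monotonicity, $\gamma(k)\le\delta$ for $k\le n$. From (3.2) we have $D\le n$, and from (3.1) we have
$$D\le\frac{2n}{L}+2(1+\delta)L^{m-1}\frac{L}{L-1},\qquad L>1. \tag{4.1}$$

a) Take $L=n^{1/m}$. Note that $c^{r+s}\ge c_0^3=c_0^2+2>14/3$, since $c_0>5/3$. If $L\le c^{r+s}$, then $D\le n=Ln^{1-1/m}$ already gives (2.4). Otherwise $L>4$ and $L>c$, so $L/(L-1)$ is smaller than both $4/3$ and $c/(c-1)$. Then (4.1) gives
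$$D\le n^{1-1/m}\Big\{\frac{14}{3}+\frac{2c}{c-1}\,\delta\Big\},$$
which implies (2.4).

b) Take $L=(n/(1+\delta))^{1/m}$, so that
$$n/L=(1+\delta)L^{m-1}=(1+\delta)^{1/m}n^{1-1/m}.$$
If $L\le4$, then $D\le n\le4n/L$. Otherwise (4.1) gives $D\le\frac{14}{3}\,n/L$. In both cases (2.5) holds. ■

## 5 The recursive theorem

Theorem G5.1 transfers bounds from small submatrices to larger ones. Since the statement is itself a recursion, its proof is the induction of Robinson and Shapiro, here shortened by lemma 3.2.

Fix a number $\delta\ge0$. Call a function $C$ a *bound for size* $(g,h)$ if
$$\Delta(n)-\Delta(0)\le aC(n),\qquad n\ge1,$$
for every vector system with accuracy at most $\delta$ for every $g\times h$ submatrix of $A$. The factor $a$ is always that of $A$, so (3.2) and lemma 3.2 apply to these systems as well. We note three facts.

- Adding a constant to all components of $U$, or of $V$, changes neither the lags nor $\Delta(n)-\Delta(0)$. So it suffices to test systems with $\max U(0)=\min V(0)=0$, as is done in G5.1.
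- A finite stretch of a system can be continued with exact best replies. So a bound applies at stage $n$ as soon as the accuracy is at most $\delta$ up to that stage.
- Bounds are non-negative, since a system started at zero has $\Delta(n)\ge0$ by (2.3).

Let $P(g,h)$ consist of those of the pairs $(g-1,h)$ and $(g,h-1)$ whose entries are positive.

**Theorem 5.1** Let functions $C_{g,h}$ be given for $(g,h)$ in a set $S\subset\{1,\dots,r\}\times\{1,\dots,s\}$. Suppose that each $(g,h)\in S$ satisfies one of the following conditions.

(i) $C_{g,h}$ is a bound for size $(g,h)$.

(ii) The set $P=P(g,h)$ is non-empty and contained in $S$, and for each $n>C_{g,h}(n)$ there is an integer $T$ with $0<T<n$ such that, with $e=\#P$,
$$e\Big\lfloor\frac{n-1}{eT}\Big\rfloor\max_{(g',h')\in P}C_{g',h'}(T)+e(T+\delta)\le C_{g,h}(n). \tag{5.1}$$

Then $C_{g,h}$ is a bound for size $(g,h)$ for every $(g,h)\in S$.

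**Proof.** We use induction on $g+h$, and only case (ii) needs an argument. Take a system of size $(g,h)$ and a stage $n$. By (3.2) we may assume $n>C_{g,h}(n)$. Take $T$ as in (5.1), and let $B\ge0$ be the maximum occurring there.

Call $t$ *low* if $\Delta(t)-\Delta(0)\le e(T+\delta)$. By (3.2) every $t\le eT$ is low. Suppose that $t$ is not low. Lemma 3.2 with $\ell=t$ gives a strategy whose lag at time $t$ exceeds $T+\delta$. (If $e=1$, one player has a single strategy, and its lag is 0.) By (3.2) this lag exceeds $\delta$ at all times $t-T,\dots,t$. So the strategy is not best at any of these times, and it is not used at the stages $t-T+1,\dots,t$. Deleting it leaves $T$ stages of a system with size in $P$, with the same gap and the same remaining lags. Hence $\Delta(t)\le\Delta(t-T)+B$.

Descend from $n$ in steps of length $T$. After $e\lfloor(n-1)/(eT)\rfloor$ steps we would be in $[1,eT]$, so we meet a low time within that many steps. Thus $\Delta(n)-\Delta(0)$ is at most the left side of (5.1). ■

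To obtain the conclusion of G5.1 at a stage $N$, take $\delta=\delta(N)$ and $C_{g,h}=C_{g,h}(\,\cdot\,,\delta)$. Condition (G5.5) is (i) for the initial size $(r_0,s_0)$, and the three cases of (G5.6) are (5.1). Rounding upwards in (5.1) would only strengthen the hypothesis, and (G5.4) is not needed. The requirement $P\subset S$ makes explicit that the functions used in the recursion must themselves be covered by the hypotheses.

**Remark.** We have imposed the hypotheses with the same $\delta$ for all $n$. The original proof uses them in this way, since it applies a bound for $T$ stages to a stretch with accuracy up to $\delta(n)$. If they are imposed only at the pairs $(n,\delta(n))$, as the wording of G5.1 permits, the statement is false.

To see this, take
$$A=\tfrac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad U(0)=0,\quad V(0)=0,$$
and let $\gamma(n)=\delta(n)$ be 0 for $n\le100$ and 100 afterwards. Both players mix uniformly for 100 stages. They then play the pairs $(1,1),(1,2),(2,2),(2,1),(1,1)$ for $100,200,400,600,800$ stages, respectively. The point $(U_1-U_2,\,V_1-V_2)/100$ moves along straight segments through
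$$(0,0),\ (1,1),\ (-1,3),\ (-5,-1),\ (1,-7),\ (9,1).$$
So (2.2) holds, and $\Delta(2200)=(900+100)/2=500$.

Now take $r_0=s_0=1$ and the following functions, all constant in their second argument: $C_{1,1}=0$, $C_{1,2}(n,\cdot)=C_{2,1}(n,\cdot)=1+\delta(n)$, and $C_{2,2}(n,\cdot)=n$ except that $C_{2,2}(2200,\cdot)=422$. They satisfy (G5.4)–(G5.6) at the pairs $(n,\delta(n))$, with $T=1$ for sizes $(1,2)$ and $(2,1)$ and $T=100$ for size $(2,2)$. Yet $500>422$. This does not affect theorem G2.5, which we have proved exactly as stated.

## 6 Conclusions and remarks

The a priori bound follows from the lags at one well-chosen time. There each lag up to $t+\delta$ is at most $L$ times the preceding one plus $1+\delta$. Shapiro's number $r+s-2$ appears because it is the largest possible number of non-zero lags. With $\delta=0$, sections 3 and 4 are a complete proof of the theorems of Robinson and Shapiro.

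In (2.5) the exponential factor $c^{r+s}$ has disappeared, and the tolerance enters only through an $m$-th root. Taking $\delta(n)=\max_{k\le n}\gamma(k)$, we get from (2.3) and (2.5) an explicit error bound that tends to zero whenever $\gamma(n)=o(n)$. Convergence in this range is known from Leslie and Collins [2006], while (2.4) yields it only for $\delta(n)=o(n^{1/m})$. In particular, (2.5) gives a guaranteed rate for the tolerances of order $n^{0.35}$ and $n^{0.4}$ that did best in van der Genugten's experiments.

We have not improved the exponent $1/(r+s-2)$ for exact play, and we do not claim that it is optimal.
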